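# THE PRICE OF A MISSPECIFIED VARIANCE FUNCTION FOR VARIABLE SELECTION IN HIGH-DIMENSIONAL GENERALIZED VARYING-COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quasi-likelihood is valued because it tolerates a wrong variance function. We determine what this tolerance costs for variable selection in generalized varying-coefficient models with $p\ge n$, $\log p=o(n)$, and Hölder smoothness $d>1/2$. The true conditional variance is assumed only to be bounded in $L^u$, $1\le u\le 2$, so that $u=1$ asks for no more than a finite second moment. For bounded, nondegenerate covariates, and under a growth condition linking sparsity and smoothness, the smallest squared norm that permits exact selection is of order
$$\Big(\frac{\log p}{n}\Big)^{\frac{2d+1}{2d+1+1/u}}+\Big(\frac{(\log p)^{1-\gamma}}{n}\Big)^{\frac{2d}{2d+\gamma}},\qquad \gamma=\frac{3-u}{4-u},$$
except that a logarithmic gap remains at one value of $d$ for each $u<2$. The selector uses only convex programs and requires $d$, $u$, and the constants of the model class. For polynomial $p$, the Gaussian threshold is attained at $u=2$ and is unattainable for every $u<2$. Under the same conditions we obtain the minimax estimation rate.

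**Key words and phrases:** Heavy tails, heteroscedasticity, minimax lower bound, quasi-likelihood, support recovery.

## 1. Introduction

In many regression problems one is prepared to model the mean of the response but knows little else about its distribution. A flexible model for the mean is the generalized varying-coefficient model (Hastie and Tibshirani (1993)),
$$E[Y|X,T]=\mu(X^T\alpha(T)). \tag{1.1}$$
Here $\mu$ is the inverse of a known link, $X$ is a $p$-dimensional predictor, $T\in[0,1]$ is an index variable, and $\alpha=(\alpha_1,\ldots,\alpha_p)^T$ consists of functions of smoothness $d$. The model is usually fitted by quasi-likelihood (Wedderburn (1974)) with a working variance function. In a fixed parametric model, a wrong working variance changes the asymptotic covariance but not the rate of convergence.

When $p$ is large, the first task is to find the nonzero coefficients. Wei, Huang, and Li (2011) studied group penalties for least squares. Lian (2012) treated (1.1) by penalized quasi-likelihood and an extended Bayesian information criterion (eBIC), citing tolerance of variance misspecification as a main attraction. That theory imposes a Bernstein condition on the errors in each spline interval, which keeps the local variance bounded. For boundedly many signals of fixed size, it allows $\log p=o(n^{d/(2d+1)})$. This leaves open how weak a coefficient can be selected when the variance is badly misspecified.

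Optimality results are available for better behaved errors. In the additive Gaussian white noise model with $\log p=o(n^{1/(2d+1)})$, the threshold on $\|\alpha_j\|^2$ for exact selection is of order
$$(\sqrt{\log p}/n)^{4d/(4d+1)}; \tag{1.2}$$
see Ingster and Stepanova (2014) and Butucea and Stepanova (2017). Minimax estimation with light tails was studied by Raskutti, Wainwright, and Yu (2012) for additive models and by Klopp and Pensky (2015) for varying-coefficient models. The rate-optimal tests of Horowitz and Spokoiny (2001) and Guerre and Lavergne (2002) allow unknown heteroscedasticity, but bound the conditional moments. Laurent, Loubes, and Marteau (2012) treated Gaussian sequences with known, unequal variances. For sparse linear models, Sun, Zhou, and Fan (2020) showed that a finite variance suffices for the Gaussian estimation rate.

The last result might suggest that a finite variance also suffices for (1.2). We show that it does not. We measure misspecification by the integrability of the true variance $v(X,T)=Var(Y|X,T)$, assuming a bound on $Ev^u$. With a finite variance only ($u=1$), the threshold is
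$$\Big(\frac{\log p}{n}\Big)^{(2d+1)/(2d+2)}+\Big(\frac{(\log p)^{1/3}}{n}\Big)^{3d/(3d+1)}. \tag{1.3}$$
This holds for $p\ge n$, $\log p=o(n)$, bounded nondegenerate covariates, a sparsity at most a small power of $n/\log p$, and any $d>1/2$, with a logarithmic gap at $d=1$. We obtain the corresponding threshold for each $u\in[1,2]$. To our knowledge these rates are new even for the identity link and a single relevant predictor.

The two terms in (1.3) have different causes. For the first, a coefficient lives on one short interval that also carries all of the variance. For the second, the coefficient is spread out and is expressed only through rare large responses. Evidence for it then comes from pairs of such responses that are close in $T$, and a few unidentified intervals of high variance produce spurious pairs.

The second mechanism is adapted from lower bounds for testing the closeness of discrete distributions (Batu et al. (2013); Valiant (2011); Chan et al. (2014)). A cube root of the logarithm appears in that problem in Diakonikolas et al. (2021). The tests in that literature exploit a symmetric null hypothesis, which is not available here. Ours multiplies a clipped estimate from one subsample by an almost linear estimate from another. It also uses truncation in the spirit of Catoni (2012), and debiasing weights in the spirit of Zhang and Zhang (2014) and Javanmard and Montanari (2014).

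Section 2 describes the selector and states the upper and lower bounds. Section 3 works out some examples. The regularity conditions and all proofs are in the Appendix.

## 2. The Selector and Its Sampling Properties

We observe i.i.d. $(X_i,T_i,Y_i)$, $i=1,\ldots,n$, from (1.1). Let $S=\{j:\alpha_j\ne0\}$, with $|S|\le s$, and let $\|\cdot\|$ be the norm of $L^2[0,1]$. Throughout,
$$d>1/2,\qquad p\ge n,\qquad L=\log p,\qquad m=n/L\to\infty .$$

Let $\mathcal P_u$ be the class of distributions satisfying (c1)−(c5) in the Appendix. In brief, the covariates and the linear predictor are bounded, $X$ is nondegenerate given $T$, the coefficients lie in a Hölder ball, and $(Ev^u)^{1/u}\le M$. The design distribution is unknown, and the errors may be skewed and may depend on $(X,T)$ in any way. We write $\mathcal P_u(r)$ for the subclass in which $\|\alpha_j\|^2\ge r$ for all $j\in S$.

Take $\gamma=(3-u)/(4-u)$ for $1\le u\le2$ and $\gamma=1/2$ for $u>2$. Set
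$$\rho_1=m^{-\frac{2d+1}{2d+1+1/u}},\qquad \rho_2=\Big(\frac{L^{1-\gamma}}{n}\Big)^{\frac{2d}{2d+\gamma}},\qquad \rho=\rho_1+\rho_2 .$$

### 2.1. Variable selection based on clipped cross-products

In this subsection $1\le u\le2$. Let $K_0$, $K_1$, and $K_*$ be the smallest powers of two that are at least
$$m^{1/(2d+1+1/u)},\qquad (mK_0^{2d})^{1/(2d+1)},\qquad \rho^{-1/(2d)},$$
respectively.

**Assumption (A).** $\ (s^4K_0^{-4d}+s^2K_1^{-2d})\log m=o(\rho)$.

Since $\rho\ge\rho_1\asymp K_0^{-2d-1}$, (A) holds for $u=1$ and any $d>1/2$ if $s=O(m^{\vartheta})$ with $\vartheta<(2d-1)/(8d+8)$. For any $u\in[1,2]$ and $d\ge2/3$, it holds if $s=O(m^\vartheta)$ with $\vartheta>0$ small enough. In these cases it places no further restriction on $p$.

Let $D=\lceil d\rceil$, and let $\phi_1,\ldots,\phi_D$ be an orthonormal basis of the polynomials of degree less than $D$ on $[0,1)$. Let $\psi_1,\ldots,\psi_D$ complete it to an orthonormal basis of the functions that are such polynomials on each half of $[0,1)$, as in Alpert (1993). All are zero outside $[0,1)$. The intervals $I_k=[k/K,(k+1)/K)$, $0\le k<K$, are called $K$-intervals.

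Write $[x]_B=\max\{-B,\min(x,B)\}$. Split the data into parts $\mathcal D_0,\mathcal D_1,\mathcal D_2$ of size $n_0=\lfloor n/3\rfloor$. The constants $C_0,C_1,C_2,\Lambda,C_3$ below are chosen large enough, in that order.

*Step 1 (initial estimator).* Let $B_0=K_0^{d+1/u}$, $\lambda=C_0K_0^{-d}$, and $\Psi'=\mu$. On each $K_0$-interval $I_k$, put $Z_i=(X_{ij}\phi_q(K_0T_i-k))_{j,q}$ and compute
$$\tilde a=\arg\min_a\ \frac{K_0}{n_0}\sum_{i\in\mathcal D_0,\,T_i\in I_k}\{\Psi(Z_i^Ta)-[Y_i]_{B_0}Z_i^Ta\}+\lambda|a|_1 . \tag{2.1}$$
This is a penalized quasi-likelihood with truncated responses. Set $\tilde\alpha_j(t)=\sum_q\tilde a_{jq}\phi_q(K_0t-k)$ on $I_k$, and $\tilde\eta_i=X_i^T\tilde\alpha(T_i)$.

*Step 2 (bounded weights).* For each $j$, each $\ell\in\{1,2\}$, and each $K_1$-interval $I_k$, find weights $|\omega_{ij}|\le\kappa^{-2}$ such that
$$\Big|\frac1{n_0}\sum_{i\in\mathcal D_\ell,\,T_i\in I_k}\omega_{ij}X_{ij'}(K_1T_i-k)^q-1\{j=j'\}\int_{I_k}(K_1t-k)^q\,dt\Big|\le\frac{C_0}{\sqrt{mK_1}} \tag{2.2}$$
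for all $j'\le p$ and $0\le q\le 2D-2$. Here $\kappa$ is the constant in (c1) and (c2). This is a linear program, and we use zero weights if it is infeasible.

Given $j$, a power of two $K$, and a function $\psi$ among the $\phi_q,\psi_q$, define
$$f_k=K\int\alpha_j(t)\psi(Kt-k)\,dt,\qquad c_k=K\int\tilde\alpha_j(t)\psi(Kt-k)\,dt .$$
For $T_i$ in the $K$-interval $I_k$, let $\xi_i=\omega_{ij}\psi(KT_i-k)\{Y_i-\mu(\tilde\eta_i)\}/\mu'(\tilde\eta_i)$. We estimate $f_k$ by
$$F_k^{(\ell)}(B)=c_k+\frac K{n_0}\sum_{i\in\mathcal D_\ell,\,T_i\in I_k}[\xi_i]_B .$$

*Step 3 (tests).* The pairs $(K_0,\phi_q)$ are called coarse bands. The pairs $(K,\psi_q)$ with $K=K_0,2K_0,\ldots,K_*/2$ are called fine bands. With $\theta=1+1/u-\gamma$ and $\zeta=\gamma-2d(\theta-1)$, assign to each band
$$A=C_2K^{-d},\qquad e=C_3\Big\{\Big(\frac{K^{-2d/u}}{m}\Big)^{u/(u+1)}+\Big(\frac{K^{\zeta}L^{1-\gamma}}{n}\Big)^{1/\theta}+\frac{\rho}{\log m}\Big\}. \tag{2.3}$$
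For each band with $e\le A^2$, put
$$\tau=(A^2/e)^{1/u},\qquad B=\frac{\Lambda\tau}{A},\qquad G=4A+\frac{KB}{n_0},\qquad B'=\frac{n_0e}{\Lambda L},$$
and compute
$$h_k=[F_k^{(1)}(B)]_G,\qquad U=\frac1K\sum_kh_kc_k+\frac1{n_0}\sum_k\sum_{i\in\mathcal D_2,\,T_i\in I_k}[h_k\xi_i]_{B'} . \tag{2.4}$$
We put $j$ in $\hat S$ if $\max_k|F_k^{(1)}(B_0)|>C_1K_0^{-d}$ for some coarse band, or if $U>e/2$ for some band with $e\le A^2$.

The statistic $U$ estimates $K^{-1}\sum_kf_k^2$. Clipping at $G$ limits the influence of intervals with high variance, without locating them. It biases $h_k$ when the errors are skewed, but the bias is multiplied by an independent factor whose mean is almost zero if $\alpha_j=0$. The procedure does not use $s$.

We have $\theta-1=(2-u)^2/\{u(4-u)\}$. Thus $\zeta=0$ exactly when $d$ equals
$$d_u=\frac{u(3-u)}{2(2-u)^2},$$
with $d_1=1$ and $d_2=\infty$. Let $\bar\rho=\rho$ if $d\ne d_u$, and $\bar\rho=\rho_1+\rho_2\log m$ if $d=d_u$.

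**Theorem 1.** *Let $1\le u\le2$ and suppose* (A) *holds. For each $\delta>0$, the tuning constants and a constant $C$ can be chosen, depending only on $\delta,d,u,\kappa,M,\mu$, so that*
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_u}P\big(\{j:\|\alpha_j\|^2\ge C\bar\rho\}\subseteq\hat S\subseteq S\big)\ge1-\delta .$$
*In particular, on $\mathcal P_u(C\bar\rho)$ the same bound holds for the event $\hat S=S$.*

### 2.2. Lower bound for selection

The next theorem applies to every selector, including those that know the design distribution. It does not need (A).

**Theorem 2.** *Let $1\le u\le\infty$ and $s\ge1$. For each $\delta>0$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check S}\ \sup_{P\in\mathcal P_u(c\rho)}P(\check S\ne S)\ge1-\delta .$$

Hence $\rho$ is the order of the selection threshold when $1\le u\le 2$, (A) holds, and $d\ne d_u$.

For $u=2$, the term $\rho_2$ is (1.2), and it dominates $\rho_1$ when $\log p=O(n^{1/(4d^2+3d+1)})$. Also $\mathcal P_u\subseteq\mathcal P_2$ for $u>2$, while $\gamma>1/2$ for $u<2$. This gives the following.

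**Corollary 1.** *Let $d\ge2/3$, let $s$ be bounded, and let $n\le p\le n^{O(1)}$. The selection threshold over $\mathcal P_u$ has the Gaussian order* (1.2) *if and only if $u\ge2$. For $1\le u<2$ it is larger by a power of $n$.*

### 2.3. Estimation and the cost of protection

Let $K$ be the largest power of two not exceeding $\min\{n^{1/(2d+1)},K_*\}$. For $j\in\hat S$, take
$$\hat\alpha_j(t)=\sum_{q,k}F_k^{(1)}(\infty)\,\phi_q(Kt-k),$$
where $F_k^{(1)}$ is computed for $(j,K,\phi_q)$. For $j\notin\hat S$, take $\hat\alpha_j=0$. No minimum signal strength is assumed in the next result.

**Theorem 3.** *Let $1\le u\le2$, suppose* (A) *holds, and put $R_n=s\{n^{-2d/(2d+1)}+\rho_1\}$. For each $\delta>0$ there are tuning constants and $C,c>0$ such that, for large $n$,*
$$\sup_{P\in\mathcal P_u}P\Big(\sum_j\|\hat\alpha_j-\alpha_j\|^2>CR_n\Big)\le\delta,\qquad \inf_{\check\alpha}\sup_{P\in\mathcal P_u}P\Big(\sum_j\|\check\alpha_j-\alpha_j\|^2>cR_n\Big)\ge1-\delta .$$

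Under (A), the oracle rate $sn^{-2d/(2d+1)}$ is therefore attainable uniformly if and only if $\log p=O(n^{(2d+1-2d/u)/(2d+1)^2})$.

One might hope for a selector that is valid over $\mathcal P_1$ and still attains (1.2) when the errors happen to be Gaussian. An argument of the type used by Bahadur and Savage (1956) rules this out for polynomial $p$.

**Theorem 4.** *Let $1\le u\le2$, $s\ge 1$, and $\delta>0$. There is $c>0$ such that, for large $n$, one can find $P_0\in\mathcal P_u$ with $\alpha\equiv0$, and $P_1\in\mathcal P_\infty$ with homoscedastic Gaussian errors and*
$$\|\alpha_1\|^2\ge cn^{-(2d+1)/(2d+1+1/u)},$$
*for which every selector satisfies $P_1(\check S=\emptyset)\ge P_0(\check S=\emptyset)-\delta$.*

For $u=1$, $d>1/2$, and polynomial $p$, this signal exceeds (1.2) by a power of $n$.

Several questions remain open. We have not closed the logarithmic gap at $d=d_u$, or found the threshold when (A) fails, or when $u>2$ and $\log p\gg n^{1/(4d^2+3d+1)}$. Our lower bounds use real-valued responses, and a restricted range can reduce the threshold. Binary responses, for instance, always have bounded variance.

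## 3. Examples

The following examples are consequences of the theorems and of direct calculation. We report no simulations.

**Example 1.** Let $d=2$ and $u=1$, so that the errors have only a finite variance, and let $s=O(m^\vartheta)$ with $\vartheta<1/8$. The selection threshold is $(\log p/n)^{5/6}$ for all $p\ge n$ with $\log p=o(n)$. The estimation rate is $s\{n^{-4/5}+(\log p/n)^{5/6}\}$. Without a condition on signal strength, the oracle rate is attainable exactly when $\log p=O(n^{1/25})$.

**Example 2.** For polynomial $p$ and bounded $s$, the threshold is $n^{-x}$ up to logarithms. Table 1 shows that misspecification removes part of the advantage that selection has over estimation.

Table 1. The exponent $x$ of the selection threshold, and the estimation exponent $2d/(2d+1)$.

| | $u=1$ | $u=3/2$ | $u\ge2$ | estimation |
|---|---|---|---|---|
| $d=3/4$ | 9/13 | 5/7 | 3/4 | 3/5 |
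| $d=2$ | 5/6 | 20/23 | 8/9 | 4/5 |
| $d=4$ | 9/10 | 40/43 | 16/17 | 8/9 |

**Example 3.** The eBIC of Lian (2012), with $K\asymp n^{1/(2d+1)}$, charges at least $2K\log p/n$ for any nonempty proper submodel. Take the identity link, unit working variance, and $Y=X_1\alpha_1(T)$. The criterion of the empty model is $n^{-1}\sum_iY_i^2=O_P(\|\alpha_1\|^2)$. The empty model is thus preferred to all of these submodels whenever $\|\alpha_1\|^2=o(n^{-2d/(2d+1)}\log p)$. So this criterion cannot improve on the last column of Table 1.

## Appendix. Technical Proofs

Fix $0<\kappa\le1/2$ and $M\ge1$. We write $|\cdot|_1$ and $|\cdot|_2$ for the usual vector norms. The regularity conditions are as follows.

(c1) $|X_j|\le1$ for all $j$, and $T$ has a density on $[0,1]$ with values in $[\kappa,1/\kappa]$.

(c2) Almost surely, $E(|X^T\beta|\,|\,T)\ge\kappa|\beta|_2$ and $E((X^T\beta)^2|T)\le\kappa^{-2}|\beta|_2^2$ for all $\beta\in R^p$.

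(c3) $|X^T\alpha(T)|\le M$, and $\mu$ is twice continuously differentiable with $\mu'>0$ on a neighborhood of $[-M,M]$.

(c4) $|S|\le s$, and $|\alpha_j^{(D-1)}(t)-\alpha_j^{(D-1)}(t')|\le M|t-t'|^{d-D+1}$ for all $j,t,t'$.

(c5) $\{Ev(X,T)^u\}^{1/u}\le M$, read as $v\le M$ when $u=\infty$.

By Hölder's inequality, (c2) holds for some $\kappa$ if $E(XX^T|T)$ has eigenvalues bounded away from zero and infinity and linear forms in $X$ have bounded conditional kurtosis. It holds with $\kappa=1/2$ for independent random signs.

Changing $\mu$ outside $[-M,M]$ does not change the model. In the procedure and the proofs we therefore take $\mu'$ bounded away from zero and infinity, and $\mu''$ bounded, on the whole line. By (c4), $\alpha_j$ is within $MK^{-d}$ of a polynomial of degree less than $D$ on every $K$-interval.

We use two standard inequalities.

* *Bernstein's inequality.* A sum of independent centered variables, each bounded by $b$ and with total variance at most $V$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2V+2bx/3)\}$.
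* *Fano's inequality.* If $J$ distributions all have Kullback–Leibler divergence at most $x$ from a common distribution, any rule for identifying them has average error at least $1-(x+\log2)/\log J$.

Below, $C$ denotes constants that do not depend on $n,p,s,C_1,C_2,\Lambda$, or $C_3$. All $o(1)$ terms are uniform over $\mathcal P_u$.

With $x=\gamma(2d+1)/(2d+\gamma)\in(0,1)$, we have $\rho_2=(n^{-2d/(2d+1)})^x(1/m)^{1-x}$. For $u\le2$, $1/m$ is smaller than $\rho_1$ by a power of $m$, so
$$\rho_2\log m=o(n^{-2d/(2d+1)}+\rho_1). \tag{A.1}$$
Together with (A), this gives $K_0=o(K_*)$, $K_*=o(K_1)$, and $sK_0^{-d}\to0$. Also $K_1=o(m)$.

**Proof of Theorem 1.** Let $\mathcal G$ be generated by $\mathcal D_0$ and all the $(X_i,T_i)$. We work conditionally on $\mathcal G$, on the event of Lemma A.2 below. The $\xi_i$ are then independent.

Consider first a coarse band. By (A.4), $w_k\le WK_0^{1/u}$. Since $|x-[x]_B|\le x^2/B$, Bernstein's inequality gives, with probability at least $1-2p^{-3}$,
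$$|F_k^{(1)}(B_0)-f_k|\le R+\frac{w_k}{B_0}+C\sqrt{\frac{K_0w_k}{m}}+C\frac{K_0B_0}{m}\le C_1K_0^{-d}.$$
This holds simultaneously for all $j,q,k$ with probability $1-o(1)$. The first rule in Step 3 then selects no $j\notin S$. It selects every $j$ having a coarse coefficient with $|f_k|>2C_1K_0^{-d}$.

Take $C_2=\max(2C_1,M)$. For every other $j$, we have $\max_k|f_k|\le A$ in all bands. For fine bands this follows because $\psi_q$ is orthogonal to polynomials of degree less than $D$.

We next check condition (A.5) of Lemma A.3. Put $N=n_0e/\tau$ and $k_*=Ke/A^2$. Up to factors depending on $C_2$,
$$\frac NL\asymp m\,e^{1+1/u}K^{2d/u},\qquad \frac{N}{k_*^\gamma L^{1-\gamma}}\asymp\frac{n\,e^\theta}{K^\zeta L^{1-\gamma}} .$$
By the first two terms in (2.3), both ratios exceed $4\Lambda^4$ if $C_3$ is large. By the third term and (A), $R\le\sqrt e/\Lambda$ for large $n$.

Choose $\Lambda$ so that the factor $C/\Lambda$ in Lemma A.3 is at most $1/4$. There are $O(\log m)$ bands, so the lemma holds for all these $j$ and all tested bands with probability $1-o(1)$. Then $U\le e/4$ if $\alpha_j=0$, which proves $\hat S\subseteq S$. Also $U\ge3e/4$ if $K^{-1}\sum_kf_k^2\ge e$.

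Thus, if $j\notin\hat S$, every band has $K^{-1}\sum_kf_k^2\le e$. This includes the untested bands, where $A^2<e$. The functions $\sqrt K\psi(Kt-k)$, over all bands and all $k$, form an orthonormal basis of the piecewise polynomials on the $K_*$-intervals. Consequently
$$\|\alpha_j\|^2\le M^2K_*^{-2d}+\sum_{\text{bands}}e . \tag{A.2}$$

It remains to sum (2.3). Its first term decreases geometrically in $\log K$ and is of order $\rho_1$ at $K_0$. Its third term sums to $O(\rho)$. Its second term equals $\rho_2$ at $K=\rho_2^{-1/(2d)}\ge K_*/2$. At $K_0$ the second term is at most $(K_0^\zeta/m)^{1/\theta}\asymp\rho_1$, because
$$\zeta-(2d+1+1/u)=-(2d+1)\theta.$$
It therefore sums to $O(\rho_2)$ if $\zeta>0$, to $O(\rho_1)$ if $\zeta<0$, and to $O(\rho_2\log m)$ if $\zeta=0$. The right side of (A.2) is thus $O(\bar\rho)$, which proves the theorem.

**Lemma A.1.** *With probability $1-o(1)$, $\sum_j\sup_{t\in I}|\tilde\alpha_j(t)-\alpha_j(t)|\le CsK_0^{-d}$ for every $K_0$-interval $I$.*

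**Proof of Lemma A.1.** We follow the usual lasso argument (Bickel, Ritov, and Tsybakov (2009)). Write $P_I$ for $(K_0/n_0)\sum_{i\in\mathcal D_0,T_i\in I}$. Let $a^0$ contain the coefficients of the Taylor polynomials of the $\alpha_j$ on $I$. Put $\eta=X^T\alpha(T)$ and $r=\eta-Z^Ta^0$.

On $I$ we have $|r|\le MsK_0^{-d}$ and, by (c2), $E(r^2|T)\le CsK_0^{-2d}$. By (c5) and Hölder's inequality, $K_0E[Y^21\{T\in I\}]\le CK_0^{1/u}$. Bernstein's inequality and a union bound give the following for all $I$, with probability $1-o(1)$:
$$\max_{j,q}|P_I\,Z_{jq}\{[Y]_{B_0}-\mu(\eta)\}|\le C\Big(\frac{K_0^{1/u}}{B_0}+\sqrt{\frac{K_0^{1+1/u}}m}+\frac{K_0B_0}m\Big)\le\frac\lambda2,$$
$$P_Ir^2\le CsK_0^{-2d}(1+sK_0/m)\le Cs\lambda^2,$$
$$P_I(Z^T\Delta)^2\ge\kappa^3|\Delta|_2^2-C\sqrt{K_0/m}\,|\Delta|_1^2\quad\text{for all }\Delta .$$
The last line uses (c1), (c2), and entrywise concentration of $P_IZZ^T$.

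Let $\Delta=\tilde a-a^0$, and let $\Delta_S$ be its part with $j\in S$. Compare the values of (2.1) at $\tilde a$ and $a^0$. Strong convexity of $\Psi$ yields, for some $c>0$,
$$2cP_I(Z^T\Delta)^2\le\frac\lambda2|\Delta|_1+C\{P_Ir^2\,P_I(Z^T\Delta)^2\}^{1/2}+\lambda(2|\Delta_S|_1-|\Delta|_1),$$
and hence
$$cP_I(Z^T\Delta)^2+\frac\lambda2|\Delta|_1\le Cs\lambda^2+2\lambda|\Delta_S|_1 . \tag{A.3}$$

If $|\Delta_S|_1\le s\lambda$, then $|\Delta|_1\le Cs\lambda$. Otherwise the right side of (A.3) is at most $C\lambda\sqrt s|\Delta|_2$, so $|\Delta|_1\le C\sqrt s|\Delta|_2$. As $s\sqrt{K_0/m}\le CsK_0^{-d}\to0$, we get $P_I(Z^T\Delta)^2\ge\kappa^3|\Delta|_2^2/2$. Then (A.3) gives $|\Delta|_2\le C\lambda\sqrt s$, and again $|\Delta|_1\le Cs\lambda$. Adding the Taylor remainders proves the lemma.

**Lemma A.2.** *There are a constant $W=W(\delta)$ and a $\mathcal G$-measurable event of probability at least $1-\delta/2-o(1)$ on which the following holds. For every power of two $K\le K_*$ there are $\mathcal G$-measurable numbers $w_k$ such that, for all $j,\psi,k$ and $\ell=1,2$,*
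$$|E(F_k^{(\ell)}(\infty)|\mathcal G)-f_k|\le R,\qquad \frac K{n_0}\sum_{i\in\mathcal D_\ell,\,T_i\in I_k}E(\xi_i^2|\mathcal G)\le w_k,\qquad \frac1K\sum_kw_k^u\le W^u, \tag{A.4}$$
*where $R=C(s^2K_0^{-2d}+sK_1^{-d})$.*

**Proof of Lemma A.2.** For bounded measurable $\beta:[0,1]\to R^p$, (c1) and (c2) give
$$\Big|\int\beta_j(t)\,dt\Big|\le\kappa^{-2}E|X^T\beta(T)|.$$
By the Hahn–Banach theorem in $L^1$, there is a function $\omega_j(X,T)$, bounded by $\kappa^{-2}$, with $E[\omega_jX^T\beta(T)]=\int\beta_j$ for all such $\beta$.

With $\omega_{ij}=\omega_j(X_i,T_i)$, the left side of (2.2) is the deviation of an average of bounded variables with variance $O(1/K_1)$. There are $O(p^3)$ constraints, and $K_1=o(m)$. By Bernstein's inequality, all the linear programs are feasible with probability $1-o(1)$. Likewise, every $K_1$-interval contains at most $Cn/K_1$ observations. We intersect these events with that of Lemma A.1.

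Let $\alpha^0$ be the piecewise Taylor approximation of $\alpha$ on the $K_1$-intervals. A Taylor expansion of $\mu$ gives
$$E(\xi_i|\mathcal G)=\omega_{ij}\psi(KT_i-k)X_i^T(\alpha^0-\tilde\alpha)(T_i)+O(s^2K_0^{-2d}+sK_1^{-d}).$$
On each $K_1$-interval, the functions $\psi(Kt-k)(\alpha^0_{j'}-\tilde\alpha_{j'})(t)$ are polynomials of degree at most $2D-2$. Their supremum norms sum over $j'$ to at most $CsK_0^{-d}$. By equivalence of norms, so do their absolute coefficients in the monomials of (2.2).

Summing (2.2) over the $K_1/K$ small intervals in $I_k$, we obtain
$$E(F_k^{(\ell)}(\infty)|\mathcal G)=K\int\alpha_j^0(t)\psi(Kt-k)\,dt+O\big(sK_0^{-d}\sqrt{K_1/m}+s^2K_0^{-2d}+sK_1^{-d}\big).$$
The leading term is $f_k+O(K_1^{-d})$, and $K_0^{-d}\sqrt{K_1/m}\asymp K_1^{-d}$. This proves the first bound.

With $v_i=v(X_i,T_i)$, we have $E(\xi_i^2|\mathcal G)\le C(1+v_i)$. The second bound thus holds with $w_k=C(K/n_0)\sum_{T_i\in I_k}(1+v_i)$. As $I_k$ contains at most $Cn/K$ observations, Hölder's inequality gives $K^{-1}\sum_kw_k^u\le Cn^{-1}\sum_i(1+v_i)^u$. The right side does not depend on $j$ or $K$. By (c5) and Markov's inequality, it is at most a constant $W^u$ with probability at least $1-\delta/2$.

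For vectors indexed by $k$, we now write $\langle x,y\rangle=K^{-1}\sum_kx_ky_k$ and $\|x\|_q=(K^{-1}\sum_k|x_k|^q)^{1/q}$.

**Lemma A.3.** *Suppose* (A.4) *holds, $\max_k|f_k|\le A$, $e\le A^2$, and $\Lambda\ge4$. With $N=n_0e/\tau$ and $k_*=Ke/A^2$, suppose*
$$R\le\sqrt e/\Lambda,\qquad N\ge4\Lambda^4\max(L,\,k_*^\gamma L^{1-\gamma}). \tag{A.5}$$
*Then, with conditional probability at least $1-5p^{-3}$,*
$$\big|U-\|f\|_2^2\big|\le(C/\Lambda)\max(\|f\|_2^2,e),$$
*where $C$ depends only on $W$.*

**Proof of Lemma A.3.** All expectations are conditional on $\mathcal G$. Put $\bar e=\max(\|f\|_2^2,e)$ and $\nu=1+k_*/N$. Considering the cases $k_*\le N$ and $k_*>N$, we see that (A.5) implies
$$N\ge\Lambda^4L\nu^{3-u}. \tag{A.6}$$

Let $z_k=|f_k|+R$. Then $z_k\le2A$ and $\|z\|_2^2\le4\bar e$. The conjugate exponent $u'$ of $u$ is at least $2$, so $\|z\|_{u'}\le2A(\bar e/A^2)^{1-1/u}\le2\bar e\tau/A$. Therefore
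$$\langle z,w\rangle\le2W\bar e\tau/A,\qquad\langle z^2,w\rangle\le4W\bar e\tau. \tag{A.7}$$

Write $x_k=F_k^{(1)}(B)$, $y_k=x_k-Ex_k$, and $f_k'=EF_k^{(2)}(\infty)$. Then $|f_k'|\le z_k$ and $|Ex_k-f_k|\le R+w_k/B$. The $y_k$ are independent. Each is a sum of independent centered terms bounded by $2KB/n_0$, with total variance at most $Kw_k/n_0$.

*Step 1. The mean of $\langle h,f'\rangle$.* Since $z_k\le G/2$,
$$|h_k-x_k|=(|x_k|-G)_+\le(|y_k|-G/2)_++\frac{w_k}B\le\frac{y_k^2}{2G}+\frac{w_k}B .$$
As $G\ge KB/n_0$, it follows that $|Eh_k-f_k|\le R+3w_k/B$. By (A.7),
$$\big|E\langle h,f'\rangle-\|f\|_2^2\big|\le2R\|z\|_2+3\langle z,w\rangle/B\le C\bar e/\Lambda .$$

*Step 2. Concentration of $\langle h,f'\rangle$.* Let $(x_k^*,h_k^*)$ be an independent copy of $(x_k,h_k)$. Clipping is a contraction, and $\exp(x)\le1+x+x^2$ for $|x|\le1$. So, for $|t|\le n_0/(2KB)$,
$$E\exp\{t(h_k-Eh_k)\}\le E\cosh\{t(h_k-h_k^*)\}\le E\cosh\{t(x_k-x_k^*)\}\le\exp(2t^2Kw_k/n_0).$$
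Multiplying over $k$ and using (A.7), we get
$$\log E\exp\{t\langle h-Eh,f'\rangle\}\le8Wt^2\bar e\tau/n_0\qquad\text{for }|t|\le n_0/(4\Lambda\tau).$$
Since $N\ge4\Lambda^2L$, we may take $t=\pm\Lambda L/\bar e$, and the right side is then at most $2WL$. By Markov's inequality, $|\langle h-Eh,f'\rangle|\le(2W+3)\bar e/\Lambda$ with probability at least $1-2p^{-3}$.

*Step 3. The variance passed to the second subsample.* We show that, with probability at least $1-p^{-3}$,
$$Q:=\langle h^2,w\rangle\le C\bar eB'/\Lambda . \tag{A.8}$$
Put $H=GB$. The indices with $w_k>H$ contribute at most $W^uG^2H^{1-u}$ to $Q$, because $|h_k|\le G$.

For the other indices, use $|h_k|\le z_k+w_k/B+\min(|y_k|,2G)$. The first term contributes at most $C\bar e\tau$, by (A.7). The second contributes at most $CH^{3-u}/B^2=CG^2H^{1-u}$.

For the third term, let $V_k=n_0\min(y_k^2,4G^2)/(10KH)$ and $t_k=w_k/H\le1$. Then $EV_k\le t_k$. Bernstein's inequality, applied to deviations of size at most $2G$, gives $P(V_k>x)\le2\exp(-2x)$ for all $x>0$. Hence $E\exp(V_k)\le3$, and
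$$E\exp(t_kV_k)\le1+t_kEV_k+t_k^2E\exp(V_k)\le\exp(4t_k^2).$$
Summing over the indices with $w_k\le H$, and using $u\le2$, we have with probability at least $1-p^{-3}$,
$$\sum t_kV_k\le4\sum t_k^2+3L\le4KW^uH^{-u}+3L.$$
The contribution of the third term to $Q$ is at most $CH^2/n_0$ times this sum. Since $KH/n_0\le G^2$, we conclude that
$$Q\le C(\bar e\tau+G^2H^{1-u}+LH^2/n_0).$$

Now $KB/n_0=\Lambda Ak_*/N$, so $A\nu\le G\le\Lambda A\nu$ and $\tau\nu\le H\le\Lambda^2\tau\nu$. Using $\tau^u=A^2/e$, this gives
$$Q\le C\bar e\tau\big(1+\Lambda^2\nu^{3-u}+\Lambda^4\nu^2L/N\big).$$
By (A.6) and $3-u\ge1$, each term in parentheses is at most $N/(\Lambda^2L)$. As $\tau N/(\Lambda L)=B'$, (A.8) follows.

*Step 4. Conclusion.* Condition also on $\mathcal D_1$. Without truncation at $B'$, the statistic $U$ would have mean $\langle h,f'\rangle$. By (A.4), $n_0^{-1}\sum E(h_k\xi_i)^2\le Q$, the sum being over $\mathcal D_2$. Bernstein's inequality and (A.8) give, with probability at least $1-2p^{-3}$,
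$$|U-\langle h,f'\rangle|\le\frac Q{B'}+C\sqrt{\frac{LQ}{n_0}}+C\frac{LB'}{n_0}\le\frac{C\bar e}{\Lambda}.$$
Combining this with Steps 1 and 2 proves the lemma.

**Proof of Theorem 2.** In all lower bounds, $T$ is uniform and $X$ consists of independent random signs, independent of $T$. Fix an infinitely differentiable function $\Phi$ on the line, with values in $[0,1]$, that is positive exactly on $(0,1)$. Let $\epsilon>0$ be small. Constants $C$ in the lower bounds do not depend on $\epsilon$. It suffices to prove the result for the larger of $\rho_1$ and $\rho_2$.

*The term $\rho_1$.* Under $P_j$, let $\alpha_j(t)=\epsilon K_0^{-d}\Phi(K_0t)$ be the only nonzero coefficient. Let the error be $N(0,MK_0^{1/u})$ when $T<1/K_0$, and zero otherwise. For small $\epsilon$, $P_j\in\mathcal P_u$ and $\|\alpha_j\|^2\asymp\epsilon^2\rho_1$. The divergence of the sample from the same model with $\alpha\equiv0$ is at most $C\epsilon^2nK_0^{-2d-1-1/u}\le C\epsilon^2L$. Fano's inequality over $j=1,\ldots,p$ gives an error probability of at least $1-C\epsilon^2-o(1)$.

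*The term $\rho_2$, for $u<2$.* Let $K_2=\rho_2^{-1/(2d)}$, so that $n\rho_2=K_2^\gamma L^{1-\gamma}$. If $K_2\le L$, then $\rho_2\le1/m\le\rho_1$ and there is nothing to prove. Otherwise put $K=\lceil K_2\rceil=O(n^{2/3})$, and
$$b=\epsilon(L/K)^{1-\gamma},\qquad \pi'=\frac K{4n},\qquad\pi=b\pi',\qquad A^2=\frac{\epsilon bK}{n}.$$
Then $b\le\epsilon$ and $A^2\asymp\epsilon^2\rho_2\asymp\epsilon^2K^{-2d}$. For $t$ in the interior of the $K$-interval $I_k$, write $\Phi_k(t)=\Phi(Kt-k)$ and
$$y_\pm(t)=\frac{\mu(\pm A\Phi_k(t))-\mu(0)}{\pi\Phi_k(t)} .$$
These have opposite signs, are of order $A/\pi$, and satisfy $y_+/y_-\to-1$ uniformly.

The response will equal either $\mu(0)$ or $\mu(0)+y_\pm(T)$. We call the latter a jump with sign $\pm$. Under hypothesis $j$, draw a distribution at random as follows. Independently, declare each interval noisy with probability $b^u$ and quiet otherwise, and give it a fair sign $\sigma_k$.

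* In a quiet interval, a jump occurs with probability $\pi\Phi_k(T)$ and has sign $\sigma_kX_j$.
* In a noisy interval, a jump occurs with probability $\pi'\Phi_k(T)$. Its sign is independent of $X$, with probabilities chosen so that the jump has mean zero. For large $n$ both probabilities are at least $1/4$.

Then (1.1) holds with the single coefficient $\alpha_j=A\sum_{k\text{ quiet}}\sigma_k\Phi_k$, which satisfies (c3) and (c4) for small $\epsilon$. The conditional variance is at most $CA^2/\pi\le C\epsilon$ in quiet intervals, and at most $C\epsilon/b$ in noisy ones.

The expected number of noisy intervals is $Kb^u\ge Kb^{4-u}=\epsilon^{4-u}L\to\infty$. So their number is at most $2Kb^u$ with probability $1-o(1)$. In that case $Ev^u\le3(C\epsilon)^u$ and $\|\alpha_j\|^2\ge A^2\|\Phi\|^2/2$. Thus, with probability $1-o(1)$, the distribution drawn lies in $\mathcal P_u(c\rho_2)$ for some $c=c(\epsilon)>0$.

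Condition on the design. With probability $1-o(1)$, each interval contains at most $2n/K$ observations. Let $\bar P_j$ be the conditional law of the responses, averaged over the types and signs of the intervals. Define $\bar P_0$ in the same way, except that jumps in quiet intervals have independent fair signs. Both are products over the intervals.

The outcome in one interval is the set $J$ of observations that jump, together with their signs $\varsigma$. Let $\Phi_i=\Phi_k(T_i)$. The probability of $J$ in a quiet interval is some $q(J)\le\prod_{i\in J}\pi\Phi_i$. The noisy components of the two laws agree, so
$$\bar P_j(J,\varsigma)-\bar P_0(J,\varsigma)=(1-b^u)q(J)\Big\{\frac{1\{\varsigma=X_{J,j}\}+1\{\varsigma=-X_{J,j}\}}2-2^{-|J|}\Big\}, \tag{A.9}$$
where $X_{J,j}=(X_{ij})_{i\in J}$. This vanishes if $|J|\le1$. If $|J|\ge2$, its squares sum over $\varsigma$ to at most $q(J)^2/2$.

Since $\sum_i\pi'\Phi_i\le1/2$, the noisy component gives
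$$\bar P_0(J,\varsigma)\ge\frac{b^u}2\prod_{i\in J}\frac{\pi'\Phi_i}4 .$$
The $\chi^2$ divergence for one interval is therefore at most
$$b^{-u}\sum_{|J|\ge2}\prod_{i\in J}(4b\pi\Phi_i)\le b^{-u}\{\exp(2b^2)-1-2b^2\}\le4b^{4-u}.$$
Summing over the intervals, the Kullback–Leibler divergence of $\bar P_j$ from $\bar P_0$ is at most $4Kb^{4-u}\le4\epsilon^2L$. By Fano's inequality, the average error is at least $1-4\epsilon^2-o(1)$.

*The term $\rho_2$, for $u\ge2$.* Use the same construction with $\gamma=1/2$ and no noisy intervals. The variance is then bounded by $C\epsilon$. By (A.9), without the factor $1-b^u$, the $\chi^2$ divergence for one interval is
$$\sum_{|J|\ge2}q(J)(2^{|J|-1}-1)\le\exp(b)-1-b\le b^2 .$$
The total is at most $Kb^2=\epsilon^2L$, and Fano's inequality applies as before.

**Proof of Theorem 3.** Let $\bar\alpha_j$ be the series defining $\hat\alpha_j$, whether or not $j$ is selected. On the event of Lemma A.2,
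$$E(\|\bar\alpha_j-\alpha_j\|^2|\mathcal G)\le M^2K^{-2d}+D(R^2+WK/n_0)\le C(n^{-2d/(2d+1)}+\rho).$$
On the event in Theorem 1, the total loss is at most $\sum_{j\in S}\|\bar\alpha_j-\alpha_j\|^2+O(s\bar\rho)$. Apply Theorem 1 and Lemma A.2 with $\delta/4$ in place of $\delta$. Markov's inequality and (A.1) then give the upper bound.

For the lower bound, we use the Varshamov–Gilbert lemma and its sparse version (Massart (2007), Lemmas 4.7 and 4.10). For $p\ge4s$, there are $\exp\{cs\log(p/s)\}$ subsets of size $s$ whose pairwise symmetric differences have size at least $s/2$. Since $s=o(K_0^d)=o(\sqrt p)$, we have $\log(p/s)\ge L/2$.

Give every variable in such a subset the coefficient $\epsilon K_0^{-d}\Phi(K_0t)$, and use the errors from the first part of the proof of Theorem 2. Condition (c3) holds because $sK_0^{-d}\to0$. The squared distances between hypotheses are at least $c\epsilon^2s\rho_1$, and their divergences from the null model are at most $C\epsilon^2sL$. Fano's inequality gives the term $s\rho_1$.

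Next fix $S=\{1,\ldots,s\}$, take $K=\lceil n^{1/(2d+1)}\rceil$, and use $N(0,M)$ errors. Let $\alpha_j=\epsilon K^{-d}\sum_k\sigma_{jk}\Phi(Kt-k)$ with signs $\sigma_{jk}$. Again (c3) holds. There are $\exp(csK)$ sign arrays that differ pairwise in at least $sK/8$ places. The squared distances are at least $c\epsilon^2sK^{-2d}$, and the divergences are at most $C\epsilon^2sK$. Fano's inequality gives the term $sn^{-2d/(2d+1)}$.

**Proof of Theorem 4.** Let $K=\lceil n^{1/(2d+1+1/u)}\rceil$ and $\alpha_1(t)=\epsilon K^{-d}\Phi(Kt)$. Under $P_1$, let $Y$ be $\mu(X_1\alpha_1(T))$ plus an independent $N(0,M/2)$ error.

To obtain $P_0$, modify each observation with $T<1/K$, independently with probability $\pi=\epsilon K/n$, by adding $\{\mu(0)-\mu(X_1\alpha_1(T))\}/\pi$ to $Y$. The conditional mean becomes $\mu(0)$. The variance increases only on $\{T<1/K\}$, and there by at most $C\epsilon^2K^{-2d}/\pi\le C\epsilon K^{1/u}$. Hence $P_0\in\mathcal P_u$ for small $\epsilon$. The two samples coincide with probability at least $1-n\pi/K=1-\epsilon$. Taking $\epsilon\le\delta$ completes the proof.

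## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24**, 246-262.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27**, 1115-1122.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. *J. ACM* **60**, Article 4.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705-1732.

Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. *Electron. J. Statist.* **11**, 2321-2357.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 1148-1185.

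Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. In *Proc. 25th ACM-SIAM Symposium on Discrete Algorithms*, 1193-1203.

Diakonikolas, I., Gouleakis, T., Kane, D. M., Peebles, J. and Price, E. (2021). Optimal testing of discrete distributions with high probability. In *Proc. 53rd ACM Symposium on Theory of Computing*, 542-555.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* **18**, 1139-1171.

Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *J. Roy. Statist. Soc. Ser. B* **55**, 757-796.

Horowitz, J. L. and Spokoiny, V. G. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica* **69**, 599-631.

Ingster, Yu. I. and Stepanova, N. (2014). Adaptive variable selection in nonparametric sparse regression. *J. Math. Sci.* **199**, 184-201.

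Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**, 2869-2909.

Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.* **43**, 1273-1299.

Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Statist.* **6**, 91-122.

Lian, H. (2012). Variable selection for high-dimensional generalized varying-coefficient models. *Statist. Sinica* **22**, 1563-1588.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer, Berlin.

Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* **13**, 389-427.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* **115**, 254-265.

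Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.* **40**, 1927-1968.

Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika* **61**, 439-447.

Wei, F., Huang, J. and Li, H. (2011). Variable selection and estimation in high-dimensional varying-coefficient models. *Statist. Sinica* **21**, 1515-1540.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. Roy. Statist. Soc. Ser. B* **76**, 217-242.
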